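# Sharp Decay Rates from Robust Control Lyapunov-Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what a robust control Lyapunov-value function (R-CLVF) certifies for a Lipschitz system with compact control and disturbance sets. The theorem of Gong and Herbert, which equates the existence of the R-CLVF with exponential stabilizability to the smallest robust control invariant set, fails in general. We replace its loss by the distance to a compact target, and its existence condition by a linear bound near the target. This bound, with rate $\gamma$ and constant $C$, is equivalent to each of three properties, taken at all rates below $\gamma$ with overshoot arbitrarily close to $C$: exponential stabilizability, existence of Lipschitz robust control Lyapunov functions, and stabilization by sampled static feedback. The Lyapunov functions are given by a finite-horizon formula, and the exponent in their Lipschitz constant is optimal as the rate tends to $\gamma$. Under the same bound, the rate $\gamma$ itself is attained on the entire domain of the R-CLVF, up to a factor that diverges arbitrarily slowly. It is attained both by a Lyapunov function that is locally Lipschitz off the target and by one static feedback sampled increasingly fast. A three-dimensional system shows that in neither case can the factor be bounded.

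## I. INTRODUCTION

A control Lyapunov function (CLF) is most useful when it tells the designer how fast the state converges, from where, and under which feedback. For nonlinear systems with bounded inputs and persistent disturbances, this information is hard to obtain. The target may also have to be a set, since the disturbance can prevent convergence to a point.

Hamilton-Jacobi (HJ) reachability offers a systematic approach. Extending [2], Gong and Herbert [1] introduced the smallest robust control invariant set (SRCIS) and the R-CLVF, the value of a game whose loss is amplified by $e^{\gamma t}$. Their main theorem [1, Theorem 8] states that the R-CLVF exists on an open set if and only if the system is exponentially stabilizable to the SRCIS from that set. Three difficulties remain. The loss measures the distance to a ball around the SRCIS, and we show that the theorem can fail for this reason. Finiteness of the value does not imply stability. Finally, the value can be discontinuous, so it need not yield a feedback with the same rate.

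Other converse theorems are mostly qualitative. Asymptotic controllability implies the existence of a continuous CLF [3], a sampled stabilizing feedback [4], and a locally Lipschitz CLF [5], also for target sets [6]. With disturbances, Ledyaev and Vinter [7] obtain a stabilizing feedback from a nonanticipative strategy, and Grüne and Serea [8] extend Zubov's method. These results do not preserve a prescribed rate and overshoot for the distance to the target. For undisturbed homogeneous systems, Grüne [9] constructs CLFs and feedbacks from optimal Lyapunov exponents. Exact rates and gains are characterized in [10] and recently by Jagt and Peet [11], for systems without a control and by functions that may be discontinuous. Finite-step CLFs [12] and recurrent Lyapunov functions [13] exchange part of the rate for a finite horizon, and give up decrease at each instant. We borrow this exchange, and use it to build functions that do decrease at each instant, against every disturbance.

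This work corrects and strengthens the theorem of [1]. Let $\rho$ be the distance to a compact target, and let $V_\gamma^\infty$ be the R-CLVF with loss $\rho$. The main contributions are:

1. We prove that $V_\gamma^\infty\le C\rho$ near the target is equivalent to stabilizability, to the existence of Lipschitz robust CLFs, and to sampled feedback stabilization, each at all rates $\beta<\gamma$ with overshoot arbitrarily close to $C$ (Theorem 4). No convexity, homogeneity, or Isaacs condition is needed.
2. Under this bound, we obtain the robust CLF explicitly from any horizon $T>\ln C/(\gamma-\beta)$. Its Lipschitz constant is at most $e^{(\gamma+L)T}$, where $L$ is a one-sided Lipschitz constant of the dynamics. The resulting exponent is optimal as $\beta\uparrow\gamma$ (Theorem 7).
3. Under the same bound, we attain the rate $\gamma$ on the whole domain of the R-CLVF, by one robust CLF and by one static feedback, up to any prescribed divergent factor (Theorem 5).
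4. We show that a bounded factor can be impossible for every continuous robust CLF and every sampled controller (Theorem 6).

Section II gives the background. Section III proves the equivalence, and Section IV treats the exact rate and sharpness. Section V shows by examples why the loss and the hypothesis of [1] had to be changed.

## II. BACKGROUND

We use forward time, so the horizon $\tau\ge0$ corresponds to $-t$ in [1].

### A. Problem Formulation

Consider the system
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D. \tag{1}$$
With $|\cdot|$ the Euclidean norm, we assume:

- $(A_1)$ $\mathcal U$ and $\mathcal D$ are nonempty compact subsets of Euclidean spaces, and $f$ is continuous.
- $(A_2)$ $f$ is $L_f$-Lipschitz in $x$, uniformly in $(u,d)$.

Fix $L\in[0,L_f]$ such that, for all arguments,
$$(x-y)\cdot\big(f(x,u,d)-f(y,u,d)\big)\le L|x-y|^2. \tag{2}$$

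Signals are measurable functions on $[0,\infty)$, and $\xi(s)$ denotes the trajectory from $x$. The set $\Lambda$ consists of the nonanticipative maps $\lambda$ from controls to disturbances: if two controls agree a.e. on $[0,s]$, so do their images.

**Definition 1 (Sampled feedback).** A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its step function is $h(s)=t_{i+1}-t_i$ on $[t_i,t_{i+1})$. A *feedback* is any map $k:\mathbb R^n\to\mathcal U$, applied as $u(s)=k(\xi(t_i))$ on $[t_i,t_{i+1})$.

A sampled feedback can be played against any $\lambda\in\Lambda$. Indeed, $\xi(t_i)$ depends only on the control before $t_i$, so the control is defined one interval at a time.

Since the disturbance sees the control, the Hamiltonian is
$$H(x,\zeta)=\min_{u\in\mathcal U}\max_{d\in\mathcal D}\ \zeta\cdot f(x,u,d).$$
Under the Isaacs condition, it agrees with the max-min Hamiltonian written in [1].

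### B. HJ Reachability and the SRCIS

Fix a point of interest $p$ and a norm $\|\cdot\|$, scaled so that $\|x\|\le|x|$. The function
$$V^\infty(x)=\sup_{\tau\ge0}\ \sup_{\lambda\in\Lambda}\ \inf_u\ \max_{s\le\tau}\|\xi(s)-p\|$$
is lower semicontinuous and at least $\|x-p\|$. If it is finite somewhere, it attains its minimum $V_m$ on a compact set $\mathcal I_m$, the SRCIS. The loss used in [1] is $\ell(x)=\|x-p\|-V_m$.

Our results hold for any nonempty compact target $\mathcal A$, in particular for $\mathcal A=\mathcal I_m$. We use the $1$-Lipschitz loss
$$\rho(x)=\min_{a\in\mathcal A}\|x-a\|.$$

**Definition 2 (R-CLF).** A continuous function $W$ *decreases at rate $\beta$* at $x$ if
$$H(x,\nabla\phi(x))\le-\beta W(x)$$
whenever $\phi$ is $C^1$ near $x$ and $W-\phi$ has a local minimum at $x$. A *robust CLF (R-CLF) with rate $\beta$* on an open set $O\supset\mathcal A$ is a continuous $W:O\to[0,\infty)$ that vanishes exactly on $\mathcal A$ and decreases at rate $\beta$ on $O\setminus\mathcal A$.

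## III. ROBUST CONTROL LYAPUNOV-VALUE FUNCTIONS

Section III-A defines the value functions. Section III-B builds a Lipschitz R-CLF from a finite horizon, and Section III-C turns it into a feedback. Section III-D identifies the domain and proves the equivalence.

### A. TV-R-CLVF and R-CLVF

**Definition 3.** For $\gamma>0$, the time-varying R-CLVF (TV-R-CLVF) and the R-CLVF are
$$V_\gamma(x,\tau)=\sup_{\lambda\in\Lambda}\inf_u\max_{s\in[0,\tau]}e^{\gamma s}\rho(\xi(s)),\qquad V_\gamma^\infty(x)=\sup_{\tau\ge0}V_\gamma(x,\tau).$$
The domain of the R-CLVF is $\mathcal D_\gamma=\{V_\gamma^\infty<\infty\}$.

If $\mathcal A=\mathcal I_m$ is the whole ball $\{\ell\le0\}$, for instance if $\mathcal I_m=\{p\}$, these are the positive parts of the functions in [1].

The next two propositions use standard arguments for differential games [14].

**Proposition 1.** The function $V_\gamma$ is continuous, nondecreasing in $\tau$, and $e^{(\gamma+L)\tau}$-Lipschitz in $x$, with $V_\gamma(\cdot,0)=\rho$. For $0<\beta\le\gamma$,
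$$V_\beta(x,\tau)\le V_\gamma(x,\tau)\le e^{(\gamma-\beta)\tau}V_\beta(x,\tau). \tag{3}$$
For $0\le\delta\le\tau$ and every $\lambda\in\Lambda$,
$$\inf_uV_\gamma(\xi(\delta),\tau-\delta)\le e^{-\gamma\delta}V_\gamma(x,\tau). \tag{4}$$

*Proof.* See Appendix A. ∎

**Proposition 2.** Let $W$ be continuous near $x$. Suppose that $\inf_uW(\xi(\delta))\le e^{-\beta\delta}W(x)$ for every $\lambda\in\Lambda$ and all small $\delta>0$. Then $W$ decreases at rate $\beta$ at $x$.

*Proof.* See Appendix B. ∎

In place of mere existence of the R-CLVF, we use the following linear bound, with $C\ge1$ and $r>0$:
$$V_\gamma^\infty(x)\le C\rho(x)\quad\text{whenever }\rho(x)\le r. \tag{LB}$$

### B. A Lipschitz R-CLF from a Finite Horizon

The limit $\tau\to\infty$ can destroy continuity. We instead minimize over the horizon. By (4), the minimum decreases wherever the minimizing horizon is positive, so it suffices to make the horizon zero too expensive.

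For $0<\beta<\gamma$ and $T>0$, put $\varepsilon=\gamma-\beta$ and
$$W_T(x)=\min_{0\le\tau\le T}e^{\varepsilon(T-\tau)}V_\gamma(x,\tau),\qquad \Omega_T=\{W_T<re^{\varepsilon T}\}. \tag{5}$$

**Lemma 1.** Suppose that $V_\gamma(\cdot,T)\le C\rho$ on $\{\rho\le r\}$ and that $e^{\varepsilon T}>C$. Then $W_T$ is $e^{(\gamma+L)T}$-Lipschitz on $\mathbb R^n$, satisfies $\rho\le W_T\le V_\gamma(\cdot,T)$, and is an R-CLF with rate $\beta$ on $\Omega_T\supset\{\rho\le r\}$.

*Proof.* Each term in (5) is at least $\rho$. Its Lipschitz constant is at most $e^{\varepsilon(T-\tau)+(\gamma+L)\tau}\le e^{(\gamma+L)T}$. Taking $\tau=T$ gives the upper bound. Hence $W_T$ vanishes exactly on $\mathcal A$, and $\{\rho\le r\}\subset\Omega_T$.

Let $x\in\Omega_T\setminus\mathcal A$. If $\rho(x)\le r$, then $W_T(x)\le C\rho(x)<e^{\varepsilon T}\rho(x)$. Otherwise, $W_T(x)<re^{\varepsilon T}<e^{\varepsilon T}\rho(x)$. The term with $\tau=0$ equals $e^{\varepsilon T}\rho(x)$, so in both cases a minimizer $\tau$ is positive. For $\delta\le\tau$ and any $\lambda$, (4) gives
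$$\inf_uW_T(\xi(\delta))\le e^{\varepsilon(T-\tau+\delta)}e^{-\gamma\delta}V_\gamma(x,\tau)=e^{-\beta\delta}W_T(x).$$
Proposition 2 completes the proof. ∎

The hypothesis of this lemma concerns a single finite horizon. It does not require the TV-R-CLVF to converge.

### C. From the R-CLF to a Feedback

We follow the inf-convolution method of [4]. Applying it to $W^2$ makes the loss of rate uniformly small, even close to $\mathcal A$.

**Lemma 2.** Let $W\ge\rho$ be $K$-Lipschitz on $\mathbb R^n$ and decrease at rate $\beta$ on $\{0<W<c\}$. Let $0<\beta'<\beta$, $0<\eta\le1$, and $0\le c'<c$. There are a continuous $Y$ with $\rho/(1+\eta)\le Y\le W$, a feedback $k$, and constants $N,\bar h>0$ such that, for every disturbance signal:

(i) If $Y(x)<c$ and $u\equiv k(x)$, then for $s\le\bar h$,
$$Y(\xi(s))^2\le(1-2\beta's)Y(x)^2+Ns^2. \tag{6}$$

(ii) If $W(x)\le c'$ and all steps are at most $\bar h$, then for $t\ge0$,
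$$\rho(\xi(t))^2\le(1+\eta)^2e^{-2\beta't}W(x)^2+N\int_0^te^{-2\beta'(t-s)}h(s)\,ds. \tag{7}$$

Moreover, $V_\beta^\infty\le W$ on $\{W<c\}$.

*Proof.* Choose $\alpha>0$ with $\alpha K\le\eta$ and $(\beta+L)\alpha^2K^2\le\beta-\beta'$. Define
$$Z(x)=\min_y\Big\{W(y)^2+\frac{|x-y|^2}{\alpha^2}\Big\},\qquad Y=\sqrt Z.$$
Select a minimizer $y=y(x)$, and put $\zeta=2(x-y)/\alpha^2$. Let $k(x)$ attain the minimum in $H(x,\zeta)$. The function $Y$ is $1/\alpha$-Lipschitz and $Y\le W$. By the Cauchy-Schwarz inequality,
$$\rho(x)\le W(x)\le W(y)+K|x-y|\le\sqrt{1+\alpha^2K^2}\,Y(x)\le(1+\eta)Y(x).$$

We claim that
$$H(x,\zeta)\le-2\beta'Z(x)\quad\text{if }Y(x)<c. \tag{8}$$
If $W(y)=0$, then $y=x$, since otherwise a small move of $y$ toward $x$ would lower the minimum. Both sides of (8) then vanish.

Otherwise $0<W(y)<c$. The function $\phi(y')=(Z(x)-|x-y'|^2/\alpha^2)^{1/2}$ is smooth near $y$ and touches $W$ from below at $y$. Its gradient there is $\zeta/(2W(y))$. The Lipschitz bound and the decrease condition therefore give
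$$|x-y|\le\alpha^2KW(y),\qquad H(y,\zeta)\le-2\beta W(y)^2.$$
Using (2),
$$H(x,\zeta)\le-2\beta W(y)^2+2L\frac{|x-y|^2}{\alpha^2}=-2\beta Z(x)+2(\beta+L)\frac{|x-y|^2}{\alpha^2}.$$
Since $|x-y|^2/\alpha^2\le\alpha^2K^2Z(x)$, this proves (8).

Let $M$ bound $|f|$ over $\{\rho\le2c+1\}$, and require $M\bar h\le1$. In the setting of (i), the trajectory stays in this set, so $\Delta=\xi(s)-x$ satisfies $|\Delta|\le Ms$. Keeping the same $y$ gives
$$Z(x+\Delta)\le Z(x)+\zeta\cdot\Delta+|\Delta|^2/\alpha^2.$$
We also have $\zeta\cdot\Delta\le sH(x,\zeta)+|\zeta|L_fMs^2/2$ and $|\zeta|\le2c/\alpha$. Thus (6) holds with the constant $N_1=cL_fM/\alpha+M^2/\alpha^2$.

Require further that $2\beta'\bar h\le1$ and $(c')^2+eN_1\bar h/(2\beta')<c^2$. Induction over the sampling intervals gives
$$Z(\xi(t))\le e^{-2\beta't}Z(x)+eN_1\int_0^te^{-2\beta'(t-s)}h(s)\,ds.$$
The right side stays below $c^2$, so (6) applies at every step. This proves (i) and (ii) with $N=4eN_1$.

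Finally, play $k$ against an arbitrary $\lambda$ and let the steps tend to zero. By (7), $V_{\beta'}(x,\tau)\le(1+\eta)W(x)$. Let $\eta\downarrow0$ and $\beta'\uparrow\beta$, using (3), and then let $\tau\to\infty$. ∎

### D. Equivalence with Exponential Stabilizability

We first identify the domain.

**Lemma 3.** Assume (LB). If $V_\gamma(x,\tau)<re^{\gamma\tau}$ for some $\tau$, then $V_\gamma^\infty(x)\le CV_\gamma(x,\tau)$. Consequently, $\mathcal D_\gamma$ is open, $V_\gamma^\infty$ is locally bounded on it, and $\mathcal D_\beta=\mathcal D_\gamma$ for all $\beta\in(0,\gamma]$.

*Proof.* Fix $\lambda$, a further horizon $\tau'$, and $v$ with $V_\gamma(x,\tau)<v<re^{\gamma\tau}$. Choose $u_1$ whose cost on $[0,\tau]$ is below $v$. Then $z=\xi(\tau)$ satisfies $\rho(z)<ve^{-\gamma\tau}<r$.

The response of $\lambda$ after time $\tau$ to continuations of $u_1$ is a nonanticipative strategy. By (LB), some continuation has cost below $Cve^{-\gamma\tau}$ from $z$ over the horizon $\tau'$. The concatenated control has cost below $Cv$, which proves the first claim.

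It follows that
$$\mathcal D_\gamma=\bigcup_{\tau\ge0}\{V_\gamma(\cdot,\tau)<re^{\gamma\tau}\}. \tag{9}$$
Openness and local boundedness follow. If $x\in\mathcal D_\beta$, then (3) gives $e^{-\gamma\tau}V_\gamma(x,\tau)\le e^{-\beta\tau}V_\beta^\infty(x)\to0$, so $x\in\mathcal D_\gamma$. The reverse inclusion is immediate from (3). ∎

Under (LB), lowering the rate therefore does not enlarge the domain. The three lemmas combine as follows.

**Theorem 4.** Assume $(A_1)$ and $(A_2)$, and let $\gamma>0$ and $C\ge1$. The following statements are equivalent. Each is required to hold for some $r>0$, which may differ between statements but does not depend on $\beta$ or $\eta$.

(a) For all $\beta\in(0,\gamma)$, $\eta>0$, $\lambda\in\Lambda$, and $x$ with $\rho(x)\le r$, some control gives
$$\rho(\xi(t))\le(C\rho(x)+\eta)e^{-\beta t}\quad\text{for all }t\ge0.$$

(b) The R-CLVF satisfies (LB).

(c) For every $\beta\in(0,\gamma)$, there is a Lipschitz $W\ge\rho$ on $\mathbb R^n$ that satisfies $W\le C\rho$ on $\{\rho\le r\}$ and is an R-CLF with rate $\beta$ on $\{\rho<r\}$.

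(d) For all $\beta\in(0,\gamma)$ and $\eta>0$, there are a feedback and constants $N,\bar h>0$ such that
$$\rho(\xi(t))^2\le(C+\eta)^2e^{-2\beta t}\rho(x)^2+N\int_0^te^{-2\beta(t-s)}h(s)\,ds \tag{10}$$
for all $x$ with $\rho(x)\le r$, all schedules with steps at most $\bar h$, all disturbances, and all $t\ge0$.

Suppose these hold, with $r$ as in (b). For every $\beta\in(0,\gamma)$ and $T>\ln C/(\gamma-\beta)$, the $e^{(\gamma+L)T}$-Lipschitz function $W_T$ serves in (c), and
$$V_\beta^\infty\le W_T\le V_\gamma(\cdot,T)\quad\text{on }\Omega_T\subset\mathcal D_\gamma. \tag{11}$$
Every compact $S\subset\mathcal D_\gamma$ lies in $\Omega_T$ for all large $T$. Statement (d) also holds for $x\in S$, with $(C+\eta)\rho(x)$ replaced by $(1+\eta)V_\gamma^\infty(x)$ and with the feedback and constants depending on $S$.

*Proof.* (a)⇒(b). We have $V_\beta(x,\tau)\le C\rho(x)+\eta$. Let $\eta\downarrow0$ and $\beta\uparrow\gamma$ at fixed $\tau$, using (3).

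(b)⇒(c). Apply Lemma 1 with $T>\ln C/(\gamma-\beta)$.

(c)⇒(d). Take $W$ for a rate in $(\beta,\gamma)$. Since $\{0<W<r\}\subset\{0<\rho<r\}$, Lemma 2 applies with $c=r$ and $c'=r/2$. It gives (10) on $\{\rho\le r/(2C)\}$.

(d)⇒(a). Subdividing each interval $[j,j+1]$ finely enough gives a schedule with $N\int_0^\infty e^{2\beta s}h(s)\,ds\le\eta^2$. Playing the feedback against $\lambda$ gives $\rho(\xi(t))\le(C\rho(x)+(r+1)\eta)e^{-\beta t}$, and $\eta$ is arbitrary.

The inequalities (11) follow from Lemmas 1 and 2, and they give $\Omega_T\subset\mathcal D_\beta=\mathcal D_\gamma$. By Lemma 3, $\sup_SV_\gamma^\infty<re^{\varepsilon T}$ for large $T$, so $S\subset\Omega_T$. For the last claim, apply Lemma 2 to such a $W_T$, built for a rate in $(\beta,\gamma)$. ∎

**Remark 1.** With a constant step $h$, (10) gives convergence to an $O(\sqrt h)$ neighborhood of $\mathcal A$. With suitably shrinking steps, the same feedback gives exponential convergence to $\mathcal A$ itself.

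## IV. THE EXACT RATE

Theorem 4 produces R-CLFs and feedbacks at all rates below $\gamma$. This section shows what can be achieved at $\gamma$, and then shows that the remaining losses are unavoidable.

### A. Attaining the Rate on the Whole Domain

**Theorem 5.** Assume $(A_1)$, $(A_2)$, and (LB). Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded.

(i) There is an R-CLF $W$ with rate $\gamma$ on $\mathcal D_\gamma$ that is locally Lipschitz on $\mathcal D_\gamma\setminus\mathcal A$, has compact sublevel sets, and satisfies
$$\frac{\rho}{4C\,\omega(1/\rho)}\le W\ \text{ on }\mathcal D_\gamma\setminus\mathcal A,\qquad W\le\rho\ \text{ on }\{\rho\le r\}.$$

(ii) There is a feedback $k$ with the following property. For every compact $S\subset\mathcal D_\gamma$, there are a constant $c_S$ and a schedule such that
$$\rho(\xi(t))\le c_S\,\omega(t)\,e^{-\gamma t}$$
for all $x\in S$, all disturbances, and all $t\ge0$. The same bound holds for every refinement of the schedule.

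*Proof of (i).* Put $E(x,\tau)=e^{-\gamma\tau}V_\gamma(x,\tau)$. By (4), for every $\lambda$ and $\delta\le\tau$,
$$\inf_uE(\xi(\delta),\tau-\delta)\le E(x,\tau). \tag{12}$$
Let $\psi(v)=1$ on $[0,1]$, $\psi(v)=1/(2-v)$ on $[1,2)$, and $\psi(v)=\infty$ for $v\ge2$. This function is nondecreasing and continuous into $[1,\infty]$, and $\psi(v)\ge v$.

Choose $r/2=b_0>b_1>\cdots\to0$ with $\omega(1/(4Cb_j))\ge(4C)^j$. Set $c_j=(4C)^{-j}$ and $T_0=\infty$. For $j\ge1$, define $T_j$ by $e^{\gamma T_j}=2Cb_{j-1}/b_j$. Let
$$F_j(x,\tau)=c_jb_je^{\gamma\tau}\,\psi\big(E(x,\tau)/b_j\big),\qquad W(x)=\inf F_j(x,\tau),$$
where the infimum is over $j\ge0$ and finite $\tau\in[0,T_j]$.

*Domain.* A finite $F_j(x,\tau)$ forces $E(x,\tau)<2b_j\le r$. Conversely, $E(x,\tau)<r$ makes $F_0(x,\tau)$ finite. By (9), $\{W<\infty\}=\mathcal D_\gamma$.

*Lower bound.* Since $\psi(v)\ge v$, we have $F_j\ge c_j\rho$. If $j\ge1$ and $F_j(x,\tau)$ is finite, then
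$$\rho(x)\le V_\gamma(x,\tau)<2b_je^{\gamma T_j}=4Cb_{j-1}. \tag{13}$$
For $x\notin\mathcal A$, this gives $\omega(1/\rho(x))\ge(4C)^{j-1}$, that is, $c_j\ge1/(4C\omega(1/\rho(x)))$. The last inequality also holds for $j=0$.

*Upper bound.* If $2b_j<\rho(x)\le2b_{j-1}$, define $\tau\in(0,T_j]$ by $b_je^{\gamma\tau}=C\rho(x)$. By (LB), $E(x,\tau)\le b_j$, so $F_j(x,\tau)=c_jC\rho(x)\le\rho(x)$. On $\mathcal A$, we have $F_j(x,0)=c_jb_j\to0$. Thus $W\le\rho$ on $\{\rho\le r\}$, and $W$ is continuous at points of $\mathcal A$.

*Regularity.* Fix $m<\infty$ and $x\notin\mathcal A$. By (13) and $F_0\ge b_0e^{\gamma\tau}$, values $F_j\le m$ near $x$ occur only for finitely many $j$ and for bounded $\tau$. Hence a finite infimum is attained. For these indices, the functions $\min\{F_j(\cdot,\tau),m\}$ are uniformly Lipschitz, so $\min\{W,m\}$ is Lipschitz near $x$.

As $m$ is arbitrary, $W$ is locally Lipschitz on $\mathcal D_\gamma\setminus\mathcal A$, and its sublevel sets are closed in $\mathbb R^n$. They are bounded by (13) and $F_0\ge\rho$.

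*Decrease.* Suppose that $F_j(x,0)$ is finite. Then $\rho(x)<2b_j\le r$, and (LB) gives $E(x,T_{j+1})\le b_{j+1}$. Therefore
$$F_{j+1}(x,T_{j+1})=2Cc_{j+1}b_j=\tfrac12c_jb_j<F_j(x,0).$$
So every minimizing pair $(j,\tau)$ at $x\in\mathcal D_\gamma\setminus\mathcal A$ has $\tau>0$. For $\delta\le\tau$, (12) and the monotonicity and continuity of $\psi$ give
$$\inf_uW(\xi(\delta))\le\inf_uF_j(\xi(\delta),\tau-\delta)\le e^{-\gamma\delta}W(x).$$
Proposition 2 completes the proof. ∎

*Proof of (ii).* Given a compact $S'\subset\mathcal D_\gamma$ and $\beta\in(0,\gamma)$, apply Lemma 2 to $W_T$ with $T$ large, $\eta=1$, and both rates in $(\beta,\gamma)$. This gives a feedback and a function $Y$ with $\rho/2\le Y\le V_\gamma^\infty$. For each $\rho_0>0$, the term $Ns^2$ in (6) can be absorbed for small $s$. Thus, uniformly over all sufficiently short steps,
$$Y(\xi(s))\le e^{-\beta s}Y(x)\quad\text{if }Y(x)\le\max_{S'}Y\text{ and }\rho(x)\ge\rho_0. \tag{14}$$
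We patch countably many such feedbacks, as in [4].

Put $q=2eC$. Choose $0=s_0<s_1<\cdots$, and write
$$\Delta_j=s_{j+1}-s_j,\qquad \beta_j=\gamma-1/\Delta_j,\qquad r_j=\tfrac r2\,q^je^{-\gamma s_j}.$$
Take the gaps so large that $\Delta_j\ge1$, $\beta_j>0$, $r_{j+1}\le r_j/(4C)$, and $\omega(s_j)\ge q^j$.

For $j\ge0$, take $(Y_j,k_j)$ as in (14), with $S'=\{\rho\le r\}$ and rate $\beta_j$. The sets $G_j=\{Y_j\le r_j\}$ satisfy
$$G_{j+1}\subset\{\rho\le r_j/(2C)\}\subset\{\rho\le r_j/C\}\subset G_j\subset\{\rho\le2r_j\}. \tag{15}$$
For $j<0$, choose compact sets $S_j\subset\mathcal D_\gamma$ such that every compact subset of $\mathcal D_\gamma$ lies in one of them. Take $(Y_j,k_j)$ for $S'=S_j$ and rate $\gamma/2$, and put $G_j=\{Y_j\le\max_{S_j}Y_j\}$.

Define $k(x)=k_j(x)$, where $j$ is the largest index with $x\in G_j$. Where there is no such index, define $k$ arbitrarily.

For each $j\ge0$, there is $h_j>0$ such that steps at most $h_j$ keep $G_j$ invariant under $k$. For steps starting in $G_j\setminus G_{j+1}$, this follows from (14). For steps starting in $G_{j+1}$, it follows from the gap in (15).

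Let $S\subset S_{-m}$, and first use steps that are at most $h_0$ and short enough for (14) at the indices $-m,\dots,-1$, with $\rho_0=r_0/C$. Until $G_0$ is reached, the index never decreases at sampling times. Each negative index is kept for a bounded time, because $Y_j$ decays exponentially and is bounded below outside $G_0$. Thus the state stays in a bounded set and lies in $G_0$ at a time $t_*$ independent of $x$, $d$, and these steps.

Now measure time from $t_*$. Include every $s_j$ in the schedule, and use steps at most $\min\{h_j,h_{j+1}\}$ on $[s_j,s_{j+1}]$. Suppose that $\xi(s_j)\in G_j$. On this interval, up to the first sampling time at which the state is in $G_{j+1}$, (14) gives
$$\rho(\xi(t))\le2r_je^{-\beta_j(t-s_j)}\le2e\,r_je^{-\gamma(t-s_j)}.$$
At $t=s_{j+1}$, the right side equals $r_{j+1}/C$. By (15), the state therefore enters $G_{j+1}$ by that time. It then remains there, so $\rho\le2r_{j+1}$. In both phases,
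$$\rho(\xi(t))\le2q\,r_je^{-\gamma(t-s_j)}=rq^{j+1}e^{-\gamma t}\le rq\,\omega(t)e^{-\gamma t}.$$
Induction on $j$ proves this for all $t\ge0$. The initial interval and the shift by $t_*$ only change the constant. Refining the schedule preserves every requirement used. ∎

### B. The Divergent Factor Is Necessary

In the next two theorems, the norm is Euclidean and the origin is invariant under all inputs. Taking $p=0$ gives $\mathcal A=\mathcal I_m=\{0\}$ and $\rho=\ell$, so the two definitions of the R-CLVF coincide.

We use the following form of the weak monotonicity theorem [15, Section 4.6], obtained by applying it to $e^{\beta t}W(x)$.

**(M)** *Suppose that (1) has no disturbance and each $f(x,\mathcal U)$ is convex. If a continuous $W$ decreases at rate $\beta$ on an open set $O$, then from each $x\in O$ some trajectory satisfies $W(\xi(t))\le e^{-\beta t}W(x)$ for as long as it stays in $O$.*

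**Theorem 6.** For every $\gamma>0$, there is a system on $\mathbb R^3$, affine in its inputs, with convex input sets, and satisfying $(A_1)$ and $(A_2)$, such that:

(i) $V_\gamma^\infty(x)\le C|x|$ on $\mathbb R^3$ for some $C$.

(ii) No neighborhood of the origin carries an R-CLF with rate $\gamma$ satisfying $W\ge c|x|$ for some $c>0$.

(iii) For every $x\ne0$ and every deterministic causal controller that holds its input constant between sampling times $t_i\to\infty$, some disturbance gives $e^{\gamma t}|\xi(t)|\to\infty$. The inputs and sampling times may depend on the whole past.

*Proof.* Use stereographic coordinates $z=(z_1,z_2)$ on the unit sphere, and put $Q_b=\{\|z\|_\infty\le b\}$. Choose the following smooth data on the sphere:

- tangent fields $G$ and $B$, with $G=(-z_1,z_2)$ on $Q_2$ and $B=(0,1)$ on $Q_1$;
- a function $\chi$ with values in $[0,1]$, equal to $0$ on $Q_1$ and to $1$ outside the interior of $Q_2$;
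- a function $a\ge0$ that vanishes only at $z=0$.

Fix $M>\max|G|$, and let $P_\sigma$ be the orthogonal projection onto the tangent plane at $\sigma$. For $x=R\sigma$ with $R=|x|>0$, define
$$\dot R=(a(\sigma)-\gamma)R,\qquad \dot\sigma=G(\sigma)+M\chi(\sigma)P_\sigma v+(u_0-d)B(\sigma).$$
The control is $(v,u_0)\in\mathbb R^3\times\mathbb R$ with $|v|\le1$ and $|u_0|\le1$, and $|d|\le1$. The vector field is smooth off the origin and positively homogeneous of degree one. Extended by zero, it is globally Lipschitz. Along every trajectory,
$$e^{\gamma t}|\xi(t)|=|x|\exp\int_0^ta(\sigma(s))\,ds. \tag{16}$$
Since $\sigma$ has bounded speed, $\int_0^\infty a<\infty$ forces $z(t)\to0$. We call the system with $u_0-d$ replaced by zero the *nominal system*.

(i) We first bound $\int_0^\infty a$ for the nominal system. In $Q_2$, use $v=0$ until $|z_2|=2$, or forever if $z_2=0$. During this phase, $\int(|z_1|+|z_2|)\le4$, so $\int a$ is uniformly bounded. Outside the interior of $Q_2$, every tangent velocity of size at most $M-\max|G|$ is available. The state can thus be steered within that region to $z=(2,0)$ in uniformly bounded time. From there, use $v=0$. This gives $\int_0^\infty a\le\ln C$, with $C$ independent of $x$.

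Now fix $\lambda$ and a horizon $\tau$. Use this signal $v$, with $u_0=0$ on $[0,h)$ and $u_0(s)=d(s-h)$ afterwards. The delay makes the control well defined against $\lambda$, and $|\int_0^s(u_0-d)|\le h$ for all $s$.

The field $\tilde B(x)=|x|B(x/|x|)$ is Lipschitz. Integration by parts therefore gives $\int_0^s(u_0-d)\tilde B(\xi)=O(h)$, uniformly on $[0,\tau]$. By Gronwall's inequality, the trajectory converges uniformly to the nominal one as $h\to0$. Hence $V_\gamma(x,\tau)\le C|x|$.

(ii) Suppose that such a $W$ exists, and scale it so that $W\ge|x|$. The terms in $u_0$ and $d$ cancel in $H$, so $W$ is also an R-CLF for the nominal system. Choose $r$ so that its domain contains the closed ball of radius $r$. Put
$$X=\{0<|x|<r,\ W(x)<r\},\qquad w=W/|x|,\qquad m=\inf_Xw\ge1.$$
Trajectories given by (M) stay in the open set $X$ forever. By (16), they satisfy
$$w(\xi(t))\le w(x)\exp\Big(-\int_0^ta\Big). \tag{17}$$

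Let $a_0=(\ln2)\min\{a(z):z\in Q_1,\ |z_2|\ge\frac12\}>0$, and choose $x\in X$ with $w(x)<me^{a_0}$. Since $w\ge1$, (17) gives $\int_0^\infty a<\infty$. The angular state therefore enters the interior of $Q_{1/2}$. By continuity of $W$, there is a nearby point $x'\in X$ with angular state in $Q_{1/2}$, with $z_2\ne0$, and with $w(x')<me^{a_0}$.

In $Q_1$, the nominal dynamics are $\dot z=(-z_1,z_2)$ for every control. Every trajectory from $x'$ thus spends time $\ln2$ in $Q_1\cap\{|z_2|\ge\frac12\}$. Applying (17) from $x'$ produces a point of $X$ with $w<m$, a contradiction.

(iii) Define $d$ to be constant on each sampling interval. If $\sigma(t_i)\in Q_1$ and $z_2(t_i)\ne0$, take $d=-\operatorname{sign}z_2(t_i)$. Otherwise, take $d\in\{-1,1\}$ different from the held value of $u_0$.

Suppose that $\int_0^\infty a<\infty$. Then $\sigma$ stays in $Q_1$ from some $t_i$ on, where $\dot z_2=z_2+u_0-d$. The rule gives $z_2(t_{i+1})\ne0$, and afterwards $\frac{d}{dt}|z_2|\ge|z_2|$. This forces an exit from $Q_1$, a contradiction. Hence the integral diverges, and (16) proves the claim. ∎

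Neither part of Theorem 5 therefore holds in general with a constant $\omega$.

### C. The Lipschitz Exponent Is Optimal

Theorem 4 achieves every Lipschitz constant above $C^{(\gamma+L)/(\gamma-\beta)}$. No other construction can improve the leading term of this exponent.

**Theorem 7.** Let $\gamma>0$, $L\ge0$, $C>1$, and $\theta\in(0,1)$. There is a Lipschitz planar system without inputs that satisfies (2) and $V_\gamma^\infty\le C|x|$, and has the following property. For all $\beta<\gamma$ sufficiently close to $\gamma$, every $K$-Lipschitz R-CLF $W\ge|x|$ with rate $\beta$ on a ball around the origin satisfies
$$K\ge C^{\theta(\gamma+L)/(\gamma-\beta)}.$$

*Proof.* Put $\nu=\gamma+L$, and choose $\mu>0$ with $\mu/(\nu+\mu)>\theta$. Let $\chi\ge0$ be smooth, supported in $[\pi/2,3\pi/2]$, with integral one. In polar coordinates with $\vartheta\in[0,2\pi]$, define $\dot R=b(\vartheta)R$ and $\dot\vartheta=g(\vartheta)$, where
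$$b=-\gamma+g_0(\ln C)\chi,\qquad g(\vartheta)=\min\{\nu\vartheta,\ g_0,\ \mu(2\pi-\vartheta)\}.$$
Take $g_0>0$ so small that $g=g_0$ near the support of $\chi$.

The field is Lipschitz. In the polar frame, the symmetric part of its Jacobian is a.e.
$$\begin{pmatrix}b&b'/2\\ b'/2&b+g'\end{pmatrix}.$$
Off the support of $\chi$, its eigenvalues are $-\gamma$ and $g'-\gamma\le L$. On the support, it equals $-\gamma I+O(g_0)$. Thus (2) holds for small $g_0$.

Trajectories do not cross the ray $\vartheta=0$, and
$$e^{\gamma t}R(t)=R(0)\,C^{\int_{\vartheta(0)}^{\vartheta(t)}\chi}.$$
Hence $V_\gamma^\infty\le C|x|$.

For small $\vartheta_0>0$, the travel time from $\vartheta_0$ to $2\pi-\vartheta_0$ is
$$\Theta=(1/\nu+1/\mu)\ln(1/\vartheta_0)+\Theta_0,$$
where $\Theta_0$ is a constant. Fix $\kappa>0$ so small that this formula and $Ce^{-\gamma\Theta}<1$ hold for all $\vartheta_0\le\kappa$. Since $K\ge1$, we may take $\vartheta_0=\kappa/K$.

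Start near the origin at angle $\vartheta_0$, and let $w=W/|x|\ge1$. By (M), one passage multiplies $w$ by at most $e^{(\gamma-\beta)\Theta}/C$. Next replace the endpoint by the point of the same radius at angle $\vartheta_0$. This changes $w$ by at most $2K\vartheta_0=2\kappa$, so it multiplies $w$ by at most $1+2\kappa$.

The radius has decreased, so the cycle can be repeated indefinitely. Since $w\ge1$, the product of the two factors must be at least one:
$$(\gamma-\beta)\Big[\Big(\frac1\nu+\frac1\mu\Big)\ln\frac K\kappa+\Theta_0\Big]\ge\ln\frac C{1+2\kappa}.$$
Let $K(\beta)$ be the infimum of the admissible $K$. Letting $\beta\uparrow\gamma$ and then $\kappa\downarrow0$ gives
$$\liminf_{\beta\uparrow\gamma}\ (\gamma-\beta)\ln K(\beta)\ge\frac{\nu\mu}{\nu+\mu}\ln C>\theta(\gamma+L)\ln C.\qquad∎$$

**Remark 2.** In this system, $V_\gamma^\infty=|x|$ on the ray $\vartheta=0$, while $V_\gamma^\infty=C|x|$ at small positive angles. The R-CLVF can thus be discontinuous even under global exponential stability at rate $\gamma$.

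## V. EXAMPLES

The first example shows why the loss of [1] was replaced. The second shows why finiteness was replaced by (LB).

### A. A Finite R-CLVF without Exponential Convergence

Take the maximum norm, $p=0$, no control, and $|d|\le1$:
$$\dot x_1=-x_1+d+\varphi(x_2),\qquad \dot x_2=-x_2^3,$$
where $\varphi(y)=e^{-1/(4y^2)}$ and $\varphi(0)=0$. Multiply the field by a smooth cutoff equal to one on $[-3,3]^2$, so that it is bounded, as required in [1]. The square $Q=(-3,3)^2$ is forward invariant.

In $Q$, for $x_2\ne0$, we have $\xi_2(t)^{-2}=x_2^{-2}+2t$. Hence $\varphi(\xi_2(t))=\varphi(x_2)e^{-t/2}$, and
$$-1+(x_1+1)e^{-t}\le\xi_1(t)\le1+(x_1-1)e^{-t}+2\varphi(x_2)\big(e^{-t/2}-e^{-t}\big).$$
The upper bound is attained by $d\equiv1$. It tends to $1$, and it eventually exceeds $1$ if $x_2\ne0$. It follows that $V_m=1$ and $\mathcal I_m=[-1,1]\times\{0\}$.

Also, $|\xi_2(t)|\le1$ for $t\ge1/2$. Together these estimates give $\ell(\xi(t))\le4e^{-t/2}$ for all $x\in Q$ and all disturbances. The R-CLVF of [1] with $\gamma=1/2$ therefore exists on the open set $Q$ and is at most $4$.

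For $x_2\ne0$, however, the distance to $\mathcal I_m$ is at least $(x_2^{-2}+2t)^{-1/2}$. It does not decay at any exponential rate, so the "if" direction of [1, Theorem 8] fails. The proof there uses a positive lower bound on the ratio of the R-CLVF to the distance, and compactness does not provide one near $\mathcal I_m$.

### B. A Finite R-CLVF without Stability

Let $J$ be the planar rotation by $\pi/2$, and consider
$$\dot x=u_1Jx+u_2x,\qquad u_1\in[0,1],\quad u_2\in[-1,1],$$
with the Euclidean norm and $p=(1,0)$. Then $\mathcal I_m=\{p\}$ and $\rho=\ell$. Every $x\ne0$ can be steered to $p$ within time $\max\{2\pi,|\ln|x||\}$ and kept there. Thus $V_\gamma^\infty$ is locally bounded on $\mathbb R^2\setminus\{0\}$ for every $\gamma$.

The polar angle cannot decrease. A trajectory starting at an angle $\vartheta\in(0,\pi/2)$ either reaches the negative axis, where $\rho\ge1$, or satisfies $\rho\ge\sin\vartheta$ forever. From points arbitrarily close to $p$, convergence therefore requires an excursion of size at least one. No controller makes $p$ asymptotically stable.

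## VI. CONCLUSIONS

With the distance to the target as its loss, a linear bound on the R-CLVF characterizes stabilizability, Lipschitz robust CLFs, and sampled static feedback at all rates below $\gamma$, with the overshoot preserved. Under this bound, the rate $\gamma$ is attained on the whole domain up to an arbitrarily slowly diverging factor, and this factor cannot be removed in general. The feedbacks may be discontinuous, and our guarantees of exact convergence use shrinking sampling steps. Future directions include grid error bounds for formula (5) and conditions under which the original loss suffices.

## APPENDIX

### A. Proof of Proposition 1

By (2), trajectories from $x$ and $y$ under the same signals are at distance at most $e^{Ls}|x-y|$ at time $s$. A strategy depends only on the control, so the Lipschitz bound on the cost passes to the value. On bounded time intervals, trajectories from a bounded set are uniformly bounded and uniformly Lipschitz in time. This gives continuity in $\tau$. Monotonicity, the initial value, and (3) hold for each cost, and hence for the value.

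For (4), fix $\lambda$ and $\eta>0$. For each $z$, choose a strategy $\lambda_z$ that forces cost at least $V_\gamma(z,\tau-\delta)-\eta$ from $z$ over the horizon $\tau-\delta$. Let $\hat\lambda$ play $\lambda$ until time $\delta$, and then play $\lambda_{\xi(\delta)}$ against the shifted control. This strategy is nonanticipative. Against it, every control has cost at least $e^{\gamma\delta}(V_\gamma(\xi(\delta),\tau-\delta)-\eta)$. Take the infimum over controls and let $\eta\downarrow0$. ∎

### B. Proof of Proposition 2

Let $W-\phi$ have a local minimum at $x$, put $\zeta=\nabla\phi(x)$, and fix $\eta>0$. The relatively open sets
$$\{u\in\mathcal U:\ \zeta\cdot f(x,u,d)>H(x,\zeta)-\eta\},\qquad d\in\mathcal D,$$
cover $\mathcal U$. A finite subcover gives a Borel map $\hat d:\mathcal U\to\mathcal D$ such that $d=\hat d(u)$ satisfies this inequality for every $u$. Against the strategy $\lambda[u](s)=\hat d(u(s))$,
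$$W(\xi(\delta))-W(x)\ge\phi(\xi(\delta))-\phi(x)\ge\delta\big(H(x,\zeta)-\eta\big)-o(\delta),$$
uniformly in the control. By hypothesis, the infimum of the left side is at most $(e^{-\beta\delta}-1)W(x)$. Divide by $\delta$, and let $\delta\downarrow0$ and then $\eta\downarrow0$. ∎
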